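# Nonlinear Filtering of Slow Signals: Critical Size of the Particle System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interacting particle filter for a signal on $d$ states which jumps with probability of order $\varepsilon$ per step and is observed, through an injective function, in Gaussian noise. The model is correctly specified, and the optimal filter is wrong a fraction $O(\varepsilon\log(1/\varepsilon))$ of the time. For every integer $\gamma\ge1$ we construct such a model, on a cycle of length $O(\gamma)$ with accurate planar observations, in which the particles settle on a false track. For all $N\le\varepsilon^{-\gamma}$, the steady-state probability that any of the $N$ particles sits on the signal is $O(1/N)$. Conversely, $N\ge\varepsilon^{1-d}$ particles always give a vanishing steady-state error as $\varepsilon\to0$. The worst-case population size is therefore $\varepsilon^{-\Theta(d)}$. For three states with one forbidden transition that creates a false local optimum, we find the critical size exactly. It is $1$, $\varepsilon^{-1/(2-\theta)}$ or $1/(\varepsilon\log(1/\varepsilon))$, according to the value of an explicit exponent $\theta$.

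KEYWORDS: nonlinear filtering, interacting particle systems, genetic algorithms, critical population size, rare transitions, lower bounds

AMS SUBJECT CLASSIFICATION: 60G35, 60J10, 60K37, 65C35, 92D15, 93E11

## 1. Introduction

Our model consists of a Markov signal $X$ on a finite set $S$ with $d\ge2$ elements, and a noisy observation $Y$:

$$
\begin{cases}X\sim(\nu,K),\qquad K=(1-\varepsilon)I+\varepsilon M,\\ Y_n=h(X_n)+V_n,\qquad n\ge1.\end{cases}\tag{1.1}
$$

Here $0<\varepsilon\le1/2$, the transition matrix $M$ is irreducible, and $h$ is an injective map from $S$ into a Euclidean space. The $V_n$ are independent standard Gaussian vectors, independent of $X$. These assumptions hold throughout. For small $\varepsilon$ the filtering problem is easy, since a moving average of $O(\log(1/\varepsilon))$ observations almost always identifies $X_n$.

Del Moral [6] proved that the interacting particle filter converges to the optimal filter at each fixed time, as the number $N$ of particles grows. For (1.1) his bounds can be taken independent of $\varepsilon$. In Section 3.1 of that paper he observes that a finite state space, rare transitions, vanishing noise and constant observations turn the filter into a genetic algorithm. Cerf [4] showed that such algorithms find the global optimum once $N$ exceeds a critical value, which does not grow as the transitions become rarer.

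We keep the finite space and the rare transitions, and let the model generate the observations. The fitness is then random and its optimum moves. We ask how many particles are needed for the convergence in [6] to survive at large times. Let $\mathcal E(N,\varepsilon)$ be the steady-state mean total variation distance between the particle filter and the optimal filter.

1. In every model (1.1), $\mathcal E=O(\varepsilon\log(1/\varepsilon))$ when $N\ge\varepsilon^{1-d}$ (Theorem 6.1).

2. An exponent proportional to $d$ is necessary. For every integer $\gamma\ge1$ there is a model on a cycle of length $O(\gamma)$, with planar observations and any sufficiently high signal-to-noise ratio, in which $\mathcal E$ tends to its maximal value $1$ whenever $N\to\infty$ with $N\le\varepsilon^{-\gamma}$ (Theorem 6.2).

3. Suppose there are three states and one forbidden transition, which creates a false local optimum with exponent $\theta>0$ (Example 4.1). As $\varepsilon\to0$, we have $\mathcal E\to0$ if and only if $N/N^*(\varepsilon)\to\infty$ (Theorem 6.3), where

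$$
N^*(\varepsilon)=\begin{cases}1,&0<\theta<1/2,\\ \varepsilon^{-1/(2-\theta)},&1/2\le\theta<1,\\ 1/(\varepsilon\log(1/\varepsilon)),&\theta\ge1.\end{cases}\tag{1.2}
$$

One run of misleading observations acts on all particles at once. A population therefore abandons a locally best state with a probability that is only a power of $N$. The exponent governing this power equals $1$ at the true state, but it can be arbitrarily large at a false state. A false track can thus be much more stable than the true one.

Time-uniform upper bounds under mixing conditions go back to Del Moral and Guionnet [9] and Le Gland and Oudjane [16]. Their constants involve negative powers of a minorisation constant, so Theorem 6.1 is of the expected form. Weaker assumptions are treated in [10, 17, 18] and, recently, in [7, 8]. Known obstructions come from high dimension [2], from unstable dynamics on an unbounded space [3], or from requiring accuracy at all times simultaneously [11]. None of these is present here. We know of no earlier counterpart of Theorems 6.2 and 6.3.

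Several ideas are borrowed. Power tails given by a root of $\mathsf EA^\theta=1$ are classical for branching processes in a random environment [1, 14]. Fixation under fluctuating selection is studied in [5]. The crossing of a fitness valley without fixation of the intermediate type is the stochastic tunnel of [13].

Section 2 fixes the notation and bounds the error of the optimal filter. Section 3 describes the particle system. Section 4 introduces the exponents and the two examples. Section 5 contains the supermartingale estimates, which are the main work. The theorems are stated and proved in Section 6.

## 2. The nonlinear filter

### 2.1. General notations

We write $\|\mu-\mu'\|=\max_{B\subset S}|\mu(B)-\mu'(B)|$. The positive constants $c,C$ may change from line to line. They may depend on $M$, $h$ and the fixed parameters of a statement. They never depend on $N$, $\varepsilon$, the time or the initial configuration. We put

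$$L=\min(N,1/\varepsilon),\qquad\text{so that}\qquad L\varepsilon=\min(1,N\varepsilon).$$

"For $L$ large" means for $L\ge C$. In that case $N$ is large and $\varepsilon$ is small. In one-step estimates, a prime denotes the value at the next time, and expectations are conditional on the present configuration.

We realise $K$ by *marks*: at each step a point is marked with probability $\varepsilon$, and a marked point moves according to $M$.

### 2.2. Accuracy of the optimal filter

Let $g$ be the standard Gaussian density. The conditional law $\pi_n$ of $X_n$ given $Y_1,\dots,Y_n$ satisfies $\pi_n(x)\propto g(Y_n-h(x))\,(\pi_{n-1}K)(x)$. We have

$$\limsup_{n\to\infty}\mathsf E\big(1-\pi_n(X_n)\big)\le C\varepsilon\log(1/\varepsilon).\tag{2.1}$$

Precise asymptotics of this kind are due to Khasminskii and Zeitouni [15], but (2.1) is elementary. The expectation equals $\mathsf E(1-\sum_x\pi_n(x)^2)\le2\mathsf E(1-\max_x\pi_n(x))$. This is at most twice the error probability of any estimator. Choose the state whose image under $h$ is closest to the mean of the last $m$ observations. It errs with probability at most $m\varepsilon+Ce^{-cm}$, and we take $m$ of order $\log(1/\varepsilon)$.

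## 3. Interacting particle systems

### 3.1. Description of the algorithm

The algorithm is that of [6, 12]. The initial particles $\widehat x_0^1,\dots,\widehat x_0^N$ are independent with law $\nu$. Each step has two stages.

*Exploration.* Independently for each $i$, draw $x_n^i$ from $K(\widehat x_{n-1}^i,\cdot)$. Let $Z_n(x)$ count the particles $x_n^i$ at $x$, and put $\eta_n=Z_n/N$.

*Selection.* Draw $\widehat x_n^1,\dots,\widehat x_n^N$ independently from

$$q_n(x)=\frac{\eta_n(x)\,g(Y_n-h(x))}{\sum_z\eta_n(z)\,g(Y_n-h(z))}.$$

Given the past and $Y_n$, the vector $Z_{n+1}$ is multinomial with parameters $N$ and $q_nK$. The steady-state error is

$$\mathcal E(N,\varepsilon)=\limsup_{n\to\infty}\mathsf E\Big\|\frac1N\sum_{i=1}^N\delta_{\widehat x_n^i}-\pi_n\Big\|.$$

The expectation is over the signal, the observations and the particles, as in Corollary 6.2 of [6]. A lower bound on $\mathcal E$ also bounds the supremum over $n$ from below.

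### 3.2. The associated Markov chain

The finite chain $(X_n,Z_n)$ is irreducible and aperiodic, because $K$ is and selection can leave a configuration unchanged. Put

$$e(N,\varepsilon)=\lim_{n\to\infty}\mathsf E\big(1-\eta_n(X_n)\big).$$

**Lemma 3.1.** *We have $|\mathcal E-e|\le C\varepsilon\log(1/\varepsilon)$. If $M$ has zero diagonal, then $\inf_\varepsilon e(N,\varepsilon)>0$ for each fixed $N$.*

*Proof.* We have $\|\mu-\delta_x\|=1-\mu(x)$. Also, $\mathsf P(\widehat x_n^1\ne X_n)$ and $\mathsf P(x_{n+1}^1\ne X_{n+1})$ differ by at most $2\varepsilon$. The first claim now follows from (2.1).

If $e<1/(2N)$, then in equilibrium all particles sit on the signal with probability at least $1/2$. With probability at least $c^{N+1}$, during the next $\lceil1/\varepsilon\rceil$ steps the signal is marked exactly once and no particle is marked. All particles are then wrong. □

Let $\mathsf P_s$ be the law of $(Z_n)_{n\ge0}$ when the signal is frozen at $s$. The particles still move according to $K$. Under $\mathsf P_s$ put

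$$\tau=\inf\{n:\eta_n(s)>1/2\}.$$

Let $\Gamma$ be an independent variable with $\mathsf P(\Gamma=n)=\varepsilon(1-\varepsilon)^n$ for $n\ge0$. The *entrance law* is the equilibrium law of $(X_n,Z_n)$ given that the signal has just been marked. Conditioning on the last mark gives

$$e=\mathsf E\big(1-\eta_\Gamma(s)\big),\tag{3.1}$$

where $(s,Z_0)$ has the entrance law and $Z$ then evolves under $\mathsf P_s$.

## 4. General one-step formulas

### 4.1. Analysis of the likelihood ratios

Put $A_{v/w}=g(Y-h(v))/g(Y-h(w))$ and $D_s(x)=|h(x)-h(s)|^2$. For $v\ne w$ define

$$\theta_s(w,v)=\frac{D_s(v)-D_s(w)}{|h(v)-h(w)|^2}.$$

A Gaussian integral gives

$$\mathsf E_sA_{v/w}^t=\exp\Big(\tfrac12\,t\,\big(t-\theta_s(w,v)\big)\,|h(v)-h(w)|^2\Big).\tag{4.1}$$

The exponent is positive when $w$ is fitter than $v$, and rescaling $h$ does not change it. At the true state, $\theta_s(s,v)=1$ for every $v\ne s$. This is the identity behind the martingale of [6, Lemma 5.3].

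**Example 4.1.**

1. *The cycle.* Let $\gamma\ge1$ be an integer and $k=264\gamma$. Take $S=\mathbf Z/4k\mathbf Z$ and $M(x,x+1)=1$. Divide $S$ into blocks $B_j=\{jk+y:0\le y<k\}$, with $j$ taken modulo $4$, and call $y$ the *rank*. With $u=y/k^3$, put

$$h(jk+y)=\beta\,\big(a_j(2-u),\ b_j(1+u)\big),$$

where $(a_0,\dots,a_3)=(1,-1,1,-1)$ and $(b_0,\dots,b_3)=(1,1,-1,-1)$. Large $\beta$ means accurate observations.

For $s\in B_j$, call $B_{j+1}$ the *open* block and $B_{j+2}$ the *closed* block. As a function of $u$, the quantity $D_s/\beta^2$ has derivative at most $-2$ on the open block and at least $2$ on the closed block. Two states in one block are at squared distance $2\beta^2(u-u')^2$. Hence

- $\theta_s(w,v)\ge k^2$ if $w$ precedes $v$ in the closed block;
- $\theta_s(v,x)\ge k^2$ if $x$ precedes $v$ in the open block.

For $x$ in the open block and $v$ in the closed block, the triple $\beta^{-2}\big(D_s(x),D_s(v),|h(x)-h(v)|^2\big)$ is within $0.01$ of $(16,4,20)$ or of $(20,4,16)$. By (4.1),

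$$\mathsf E_sA_{x/v}^{1/2}\le\exp(-2\beta^2/5)\qquad(x\in B_{j+1},\ v\in B_{j+2}).\tag{4.2}$$

Let $A^*$ be the maximum of $A_{v/w}$ over all $w$ preceding $v$ in the closed block. Given $\rho>0$, formula (4.1) shows that for all sufficiently large $\beta$,

$$\mathsf E_s\big(A^*+(A^*)^k\big)\le\rho,\qquad \mathsf E_sA_{x/v}^{1/2}\le\rho,\qquad \mathsf E_sA_{z/s}^{1/2}\le\rho.\tag{4.3}$$

Here $x$ is in the open block, $v$ is any later state of $B_{j+1}\cup B_{j+2}$, and $z\ne s$. We take $\rho$ small and $\beta$ large, both depending on $k$ only.

2. *One forbidden transition.* Take $S=\{0,1,2\}$. Let $M$ have zero diagonal, with $M(2,0)=0$ and all other entries positive. Assume

$$\theta=\theta_0(2,1)>0.$$

When the signal is at $0$, state $2$ is then a false local optimum. The scalar choice $h=(0,\theta+1,\theta-1)$ realises every positive $\theta\ne1$.

### 4.2. Sampling formulas

Let $Z_a,Z_b$ be the counts of two disjoint cells, with probabilities $r_a,r_b$, in a multinomial sample of size $N$. Then

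$$\mathsf E\frac1{Z_b+1}\le\frac1{(N+1)r_b},\qquad \mathsf E\frac{Z_a}{Z_b+1}\le\frac{r_a}{r_b},\tag{4.4}$$

$$\mathsf P(Z_a>Nr_a/2)\ge\tfrac18\min(1,Nr_a).\tag{4.5}$$

The first inequality follows by integrating the generating function. For the second, condition on one trial falling in cell $a$ and apply the first to the remaining $N-1$ trials. The third is the Paley–Zygmund inequality.

Finally, $\mathsf E_sq(x)\le C\eta(x)$, and $c\eta\le q\le C\eta$ on the event $|V|\le1$. We use these two facts and (4.5) without further comment.

## 5. Supermartingale estimates

### 5.1. Invasion and persistence

We first show that one particle at the true state has a fair chance of taking over.

**Lemma 5.1.** *Let $L$ be large and $Z_0(s)\ge1$. There is a stopping time $T$ such that*

$$\mathsf P_s\big(\eta_T(s)>\tfrac12\big)\ge c,\qquad \mathsf E_sT\le C\log\frac{2N}{Z_0(s)},\qquad \mathsf P_s\big(\eta_T(s)\le\tfrac12,\ T\ge n\big)\le C\exp(-cn).$$

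We call this evolution a *trial*. It *succeeds* if $\eta_T(s)>1/2$.

*Proof.* Write $Z=Z(s)$ and $\bar A=\sum_x\eta(x)A_{x/s}$. Then $q(s)=\eta(s)/\bar A$ and $\mathsf E_s\bar A=1$. Distinct translates of $g$ are linearly independent, so $\bar A$ is not constant when $\eta(s)\le1/2$. By compactness, $\mathsf E_s\bar A^{1/2}\le\lambda_0<1$ uniformly over such $\eta$.

By (4.4) and Jensen's inequality, there are an integer $z_0$ and a number $\lambda<1$ such that

$$\mathsf E_s(Z'+1)^{-1/2}\le\lambda_0\big((1-\varepsilon)Z\big)^{-1/2}\le\lambda(Z+1)^{-1/2}\qquad(z_0\le Z\le N/2).$$

If $Z_0\ge4z_0$, let $T$ be the exit time of $[z_0,N/2]$. Up to $T$, the process $\lambda^{-n}(Z_n+1)^{-1/2}$ is a supermartingale. Thus

$$\mathsf P_s(Z_T<z_0,\ T\ge n)\le\lambda^n/2,\qquad \mathsf P_s(T>n)\le\lambda^n(N/Z_0)^{1/2}.$$

If $Z_0<4z_0$, first make one step, and stop unless $Z_1\ge4z_0$. The latter event has probability at least $c$. □

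The next lemma measures how long a locally best state keeps the population.

**Lemma 5.2.** *Let $0<t\le1$, $w\in S$ and $J\subset S\setminus\{w\}$, with $\theta_s(w,v)\ge t$ for all $v\in J$. Start with all particles in $J\cup\{w\}$ and $\eta_0(w)\ge1/2$. Let $\sigma$ be the first time a particle is elsewhere. Put $\ell=1$ if $t<1$, and $\ell=\log L$ if $t=1$. For $L$ large there is a stopping time $\zeta$ such that, for every $n$,*

$$L^t\,\mathsf P_s(\zeta\le n\wedge\sigma)+\mathsf E_s\sum_{p<n\wedge\zeta\wedge\sigma}\big(1-\eta_p(w)\big)\le C\ell\,\big(\mathbf 1_{\{\eta_0(w)<1\}}+n\varepsilon L^{1-t}\big).\tag{5.1}$$

*Proof.* *Step 1: a Lyapunov function.* For $v\in J$, let $\Pi_p$ be a product of $p$ independent copies of $A_{v/w}$. Put

$$H(x)=\sum_{p\ge0}\mathsf P(\Pi_p\ge x),\qquad G_v(o)=\sum_{p\ge0}\mathsf E\min(1,o\Pi_p)=\int_0^1H(z/o)\,dz.$$

The Gaussian walk $\log\Pi_p$ has negative drift, so $H(x)\le C(1+\log(1/x))$ for $x\le1$. By (4.1), $\Pi_p^t$ is a supermartingale. Stopping it when $\Pi_p$ first reaches $x$ gives $H(x)\le Cx^{-t}$ for all $x>0$. Define

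$$F_v(o)=G_v(o)+L^tG_v(o/L),\qquad f(o)=\min(o,1)+L^{t-1}\min(o,L).$$

These functions are increasing, concave and zero at zero, hence subadditive. They satisfy

$$\mathsf E_sF_v(oA_{v/w})=F_v(o)-f(o),\qquad f(o)\le F_v(o)\le C\bar F(o),$$

where $\bar F(o)=o^t$ if $t<1$, and $\bar F(o)=o\log(3+L/o)$ if $t=1$. Put

$$O_v=\frac{Z(v)}{Z(w)+1},\qquad O=\sum_{v\in J}O_v,\qquad\Psi=\sum_{v\in J}F_v(O_v).$$

Let $\zeta$ be the first time $O>bL$, for a small constant $b$. Before $\zeta\wedge\sigma$ we have $Z(w)+1=(N+1)/(1+O)\ge2$.

*Step 2: one transition.* Split $O_v'=\xi+\chi$, where $\xi$ counts the unmarked particles arriving at $v$ and $\chi$ the marked ones. By (4.4),

$$\mathsf E_s(\xi\mid Y)\le A_{v/w}O_v\big(1+1/Z(w)\big).$$

Concavity gives

$$\mathsf E_sF_v(\xi)\le F_v(O_v)-f(O_v)+F_v(O_v)/Z(w).$$

Also $\mathsf P_s(\chi>0)\le L\varepsilon$ and $\mathsf E_s\chi\le2\varepsilon\,\mathsf E_s(1/q(w))\le C\varepsilon(1+O)$. Jensen's inequality, applied conditionally on $\chi>0$, yields

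$$\mathsf E_sF_v(\chi)\le L\varepsilon\,F_v\big(C(1+O)/L\big)\le C\ell\varepsilon L^{1-t}(1+O)^t.$$

Summing over $v$,

$$\mathsf E_s\Psi'\le\Psi-f(O)+C\frac{1+O}N\bar F(O)+C\ell\varepsilon L^{1-t}(1+O)^t.\tag{5.2}$$

*Step 3: the error terms.* Take $b$ small and then $L$ large.

If $0<O\le1$, then $O\ge1/N$. The third term of (5.2) is then at most $CON^{-t}\log N\le f(O)/4$, and the last is at most $C\ell\varepsilon L^{1-t}$.

If $1<O\le bL$, then $f(O)=1+L^{t-1}O$. For $t<1$ the last two terms are at most $Cb^tL^{t-1}O$ and $Cb^t$. For $t=1$ they are at most $Cb\log(3+1/b)\,O$ and $CO(\log L)/L$.

In all cases,

$$\mathsf E_s\Psi'\le\Psi-\tfrac12f(O)+C\ell\varepsilon L^{1-t}.$$

We have $f(O)\ge1-\eta(w)$ before $\sigma$, and $\Psi\ge bL^t$ at time $\zeta$. Moreover $\Psi_0\le C\ell\,\mathbf 1_{\{\eta_0(w)<1\}}$. Optional stopping proves (5.1). □

**Corollary 5.1.** *Let $L$ be large and $\eta_0(s)\ge1/2$. For $n=\Gamma$ and for $n=\Gamma+1$,*

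$$\mathsf E_s\big(1-\eta_n(s)\big)\le C\frac{\log L}L,\qquad \mathsf P_s\big(1-\eta_n(s)\le C\varepsilon\log L\big)\ge\frac12.\tag{5.3}$$

*Consequently, starting from the entrance law,*

$$e\le\mathsf P(\tau>\Gamma)+C\frac{\log L}L\le\varepsilon\,\mathsf E\tau+C\frac{\log L}L.\tag{5.4}$$

*Proof.* Apply (5.1) with $w=s$, $J=S\setminus\{s\}$, $t=1$ and $n=\Gamma+1$. This gives $\mathsf P_s(\zeta\le\Gamma+1)\le C(\log L)/L$. Since $\mathsf P(\Gamma=p)=\varepsilon\,\mathsf P(\Gamma\ge p)$, it also gives

$$\mathsf E_s\big(1-\eta_\Gamma(s);\ \Gamma<\zeta\big)\le C\varepsilon\log L.$$

The law of $\Gamma+1$ is at most twice that of $\Gamma$, so (5.3) follows. For (5.4), use (3.1), the strong Markov property at $\tau$, and the lack of memory of $\Gamma$. □

We also need a lower bound on the probability of an invasion.

**Lemma 5.3.** *Let $\theta=\theta_s(w,v)\ne0$ and $a>0$. There is $b>0$ such that the following holds for $L$ large, including the case $\varepsilon=0$, $L=N$. Start with all particles in $\{w,v\}$ and $Z_0(v)\ge aN/L$. Let $1\le m\le N$ satisfy $m\varepsilon\le b$. With $\mathsf P_s$-probability at least $c(Lm)^{-\max(\theta,0)}$, within $C\log L$ steps either a particle leaves $\{w,v\}$ or*

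$$R:=\frac{Z(w)}{Z(v)+1}<\frac1m.$$

For $m=1$ the last inequality means that $v$ holds at least half the population. For $m=N$ it means that $v$ holds all of it.

*Proof.* Since $A_{v/w}$ is unbounded, one step gives $Z(v)\ge N/(bL)$ with probability at least $c$. We may therefore assume $R_0\le r:=bL$.

Let $\xi_n$ be the sum of the first $n$ values of $\log A_{v/w}$. Let $T$ be the first time it exceeds $u=\log(16rm)$. Consider the event

$$\Omega_0=\Big\{T\le C_0u,\quad\sum_{n\le T}\exp(-\xi_n)\le C_0,\quad\sum_{n\le T}\exp(\xi_n-u)\le C_0\Big\}.$$

Suppose first that $\xi$ has positive drift. Then $\mathsf ET\le Cu$, and the first series converges almost surely. The last sum has bounded mean, because the mean number of visits to a unit interval is bounded. Hence $\Omega_0$ has probability at least $1/2$ for some $C_0$ independent of $u\ge1$. This covers $\theta<0$.

If $\theta>0$, tilt each observation by $A_{v/w}^\theta$. This factor has mean one and makes the drift positive. Since $\xi_T\le u+\log C_0$ on $\Omega_0$, we get $\mathsf P_s(\Omega_0)\ge c\exp(-\theta u)$.

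Now fix observations in $\Omega_0$ and put $\Theta_n=R_n\exp(\xi_n)$. Stop at $T$, or when a particle leaves $\{w,v\}$, or when $\Theta_n>8r$. For small $b$, before stopping we have $Z_n(v)\ge1$ and $1/Z_n(v)\le2(1+8r\exp(-\xi_n))/N$. By (4.4),

$$\mathsf E(\Theta_{n+1}\mid Z_n)\le(1+2\varepsilon)\Big(1+\frac{2+16r\exp(-\xi_n)}N\Big)\Theta_n+2\varepsilon\exp(\xi_{n+1}).$$

For small $b$ and large $L$, the product of the multipliers up to $T$ is at most $2$. The additive terms sum to at most $32C_0\varepsilon rm\le r$. The stopped value therefore has mean at most $4r$, and it exceeds $8r$ with probability at most $1/2$. Otherwise a particle has left, or $R_T\le1/(2m)$. □

### 5.2. Estimates on the cycle

In this subsection the model is the cycle of Example 4.1, with $N\le\varepsilon^{-\gamma}$ and $N$ large. Then $N\le L^\gamma$, so $L$ is large too. Put

$$n_1=\lceil\varepsilon^{-1}L^{-1/2}\rceil.$$

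The first proposition shows that a population ahead of the signal stays ahead. It runs through the open block and stops in the closed one.

**Proposition 5.1.** *Let $n\ge n_1$, and condition on a signal path which lies in $B_j$ at times $0,\dots,n-1$. Suppose all particles start in $B_{j+1}$. Except with probability at most $C(1+n\varepsilon)NL^{-k/4}$, they remain in $B_{j+1}\cup B_{j+2}$ up to time $n$, and all lie in $B_{j+2}$ at time $n$.*

*Proof.* Let $\kappa$ be the first time a particle has rank $k/2$ in the closed block.

*Step 1: the front cannot advance quickly.* Let $\Phi$ be the average of $L^{y/2}$ over the particles in the closed block, where $y$ is the rank. Put $\Phi=1$ if there are none.

Among these particles, let $u$ be the proportion whose rank is at least a given value. After weighting, this proportion is at most $A^*u/(1-u+A^*u)$. Its mean is at most $u$, by concavity and $\mathsf EA^*\le1$. So weighting does not increase the mean of $\Phi$.

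Applying $K$ multiplies the average by at most $1+\varepsilon L^{1/2}$, since arrivals from behind have the smallest possible value. Sampling preserves the mean given that the block is occupied, and gives the value $1$ otherwise. Thus $\mathsf E\Phi'\le(1+\varepsilon L^{1/2})\Phi$ before $\kappa$. As $\Phi_\kappa\ge L^{k/4}/N$,

$$\mathsf P(\kappa\le n_1)\le8\,\Phi_0\,NL^{-k/4}.\tag{5.5}$$

*Step 2: the open block empties.* Let $x$ be in the open block, with no particle behind it. Put $O=Z(x)/(N-Z(x)+1)$. Before $\kappa$, if $Z(x)<N$, then (4.4) gives

$$\mathsf E\sqrt{O'}\le\sqrt{2O}\,\sum_v\mathsf EA_{x/v}^{1/2},\tag{5.6}$$

where $v$ ranges over the later states of the two blocks. By (4.3), this is at most $\frac12\sqrt O$.

If $Z(x)=N$, some particle moves with probability at least $L\varepsilon/2$, and then $O'\le O/2$. In both cases $\mathsf E\sqrt{O'}\le(1-L\varepsilon/8)\sqrt O$.

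Nonzero values of $O$ lie in $[1/N,N]$. Allow $\lfloor n_1/k\rfloor$ steps for each state of the open block in turn. The probability that $\kappa>n_1$ and this block is still occupied at time $n_1$ is at most $CN\exp(-cL^{1/2})$.

*Step 3: the closed block holds.* We may now start with all particles in the closed block, with ranks below $k/2$. Index the counts by rank, and put

$$U=\sum_{y\ge k/2}Z(y),\qquad W=\sum_{y\ge k/2}\varepsilon^{k/2-y}Z(y).$$

Stop when $U>N/2$ or a particle has rank $k-1$. Before that time, $Nq(y)\le2A^*Z(y)$ for $y\ge k/2$.

Given the observation, $U'$ is binomial with mean $\mu\le2A^*U+N\varepsilon$. Its $k$-th moment is at most $C_k(\mu+\mu^k)$, where $C_k$ depends on $k$ only. For small $\rho$, (4.3) gives

$$\mathsf E(U')^k\le U^k+C\big(N\varepsilon+(N\varepsilon)^k\big),\qquad \mathsf EW'\le4\rho W+N\varepsilon\le W+N\varepsilon.$$

At the stopping time, either $U^k>(N/2)^k$ or $W\ge L^{k/2-1}$. The probability of stopping within $n$ steps is therefore at most $Cn\varepsilon(L^{1-k}+NL^{1-k/2})$. Adding the three bounds, with $\Phi_0=1$, completes the proof. □

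The second proposition shows that the true track can be lost at a polynomial cost. The exponent of this cost does not depend on $k$.

**Proposition 5.2.** *Suppose $X_0\in B_j$ and $Z_0(X_0)\ge1$. With probability at least $cN^{-64}$, all particles lie in $B_{j+2}$ when the signal enters $B_{j+1}$.*

*Proof.* *Step 1: following the signal.* Suppose the signal is at $s$ and $Z(s)\ge1$. Since $\varepsilon\log N$ is small, a trial succeeds before the signal jumps with probability at least $c$. By (5.3), with probability at least $c$ we then have $N-Z(s)\le CN\varepsilon\log L$ when the signal arrives at $s+1$.

If $Z(s)=N$, some particle moves to $s+1$ before the signal leaves it, with probability at least $c$. If $Z(s)<N$, then $N\varepsilon\ge c/\log L$ and $Z(s)\ge N/2$. In that case the same happens in one step with probability at least $c/\log L$.

Iterate this argument. With probability at least $(c/\log L)^k\ge c/N$, the signal and some particle are together at the last state of $B_j$.

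From now on $s$ denotes that state. Condition on the signal staying there for between $1/\varepsilon$ and $2/\varepsilon$ further steps. This event has probability at least $c$.

*Step 2: removing distant particles.* For $1\le i<4k$ put $O_i=Z(s+i)/(Z(s)+1)$. Let $\zeta$ be the first time $Z(s)=0$, and put

$$m_i(n)=\mathsf E_s\big(\sqrt{O_i(n)};\ \zeta\ge n\big),\qquad m_0(n)=1.$$

Inequalities (4.3) and (4.4) give $m_i(n+1)\le2\rho\,m_i(n)+2\sqrt\varepsilon\,m_{i-1}(n)$. For small $\varepsilon$, induction yields

$$m_i(n)\le(3\rho)^n\sqrt N+(4\sqrt\varepsilon)^i.$$

Let $n_2=\lceil\varepsilon^{-1/4}\rceil$. At time $\zeta$ we have $\sum_{i\ge1}\sqrt{O_i}\ge\sqrt N$. Hence

$$\mathsf P_s(\zeta\le n_2)\le\frac{12k\rho}{1-3\rho}+Cn_2\sqrt\varepsilon\le\frac14.$$

A nonzero $O_i$ is at least $1/N$, and $\sqrt N\,m_i(n_2)\le C\sqrt\varepsilon$ for $i>\gamma$. So with probability at least $1/2$, all particles lie in $\{s,\dots,s+\gamma\}$ at time $n_2$.

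If they are all at $s$, wait until one moves. This takes at most $n_1$ steps with probability at least $1/2$. We may thus also assume $Z(s)<N$.

*Step 3: a run of misleading observations.* Let $m=\lceil3\beta^{-2}\log(4N)\rceil$, and choose $s^-\in B_{j-1}$. Under $\mathsf P_{s^-}$, the block $B_j$ is open and $B_{j+1}$ is closed. We have $m\le n_1$ and $\Phi_0\le L^{\gamma/2}$, so (5.5) gives $\mathsf P_{s^-}(\kappa\le m)\le1/8$.

Apply (5.6) with $x=s$. By (4.2), for large $\beta$,

$$\mathsf E_{s^-}\sqrt{O'}\le\exp(-\beta^2/3)\sqrt O$$

before $\kappa$, as long as $Z(s)<N$. The probability of returning to $Z(s)=N$ before $\kappa$ is at most $\sum_{n\ge1}\exp(-n\beta^2/3)\le1/8$. The probability that $\kappa>m$ and $0<Z(s)<N$ throughout the $m$ steps is at most $N\exp(-m\beta^2/3)\le1/4$.

Let $\Omega_1$ be the event that all particles lie in $B_{j+1}$ after these $m$ steps. We have shown that $\mathsf P_{s^-}(\Omega_1)\ge1/2$. Apply the Cauchy–Schwarz inequality to the likelihood ratio of the $m$ observations. Since $|h(s)-h(s^-)|^2\le21\beta^2$,

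$$\mathsf P_s(\Omega_1)\ge\mathsf P_{s^-}(\Omega_1)^2\exp\big(-m\,|h(s)-h(s^-)|^2\big)\ge cN^{-63}.$$

*Step 4: conclusion.* The signal remains at $s$ for between $n_1$ and $2/\varepsilon$ more steps. By Proposition 5.1, with probability at least $1/2$ all particles lie in $B_{j+2}$ when it leaves. Multiplying the probabilities proves the claim. □

## 6. Convergence theorems and lower bounds

**Theorem 6.1.** *In every model (1.1), if $N\ge\varepsilon^{1-d}$, then $\mathcal E(N,\varepsilon)\le C\varepsilon\log(1/\varepsilon)$.*

*Proof.* We may assume that $\varepsilon$ is small. Here $L=1/\varepsilon$. Work under $\mathsf P_s$, starting from any configuration.

Some state $z_0$ holds at least $N/d$ particles. Choose a path $z_0,\dots,z_r=s$ of $M$, with $r\le d-1$. Since $N\varepsilon^i\ge1$ for $i\le r$, repeated use of (4.5) shows that, with probability at least $c$, we have $Z_i(z_i)\ge cN\varepsilon^i$ for every $i\le r$.

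A trial started from there succeeds with probability at least $c$ and has mean length at most $C\log(1/\varepsilon)$. Repeating the procedure gives $\mathsf E_s\tau\le C\log(1/\varepsilon)$. Conclude with (5.4) and Lemma 3.1. □

Our main result shows that the exponent in Theorem 6.1 has the right order.

**Theorem 6.2.** *Let $\gamma\ge1$ be an integer. Consider the cycle of Example 4.1, which has $d=1056\gamma$ states and planar observations. For every $\beta\ge\beta_0(\gamma)$ there is $C$ such that, whenever $N\le\varepsilon^{-\gamma}$,*

$$\lim_{n\to\infty}\mathsf P\big(x_n^i=X_n\ \text{for some }i\le N\big)\le\frac CN.$$

*In particular,*

$$\mathcal E(N,\varepsilon)\ge1-\frac CN-C\varepsilon\log(1/\varepsilon).$$

*Proof.* We may assume that $N$ is large. Let $T_i$ be the successive times at which the signal enters a new block, and take the chain observed at these times to be stationary. Define two events:

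- $G_i$: at time $T_i$, all particles lie in the block following that of the signal;
- $H_i$: $Z_n(X_n)\ge1$ for some $n\in[T_i,T_{i+1})$.

The sojourn $T_{i+1}-T_i$ has mean $k/\varepsilon$. It is shorter than $n_1$ with probability at most $(n_1\varepsilon)^k\le CL^{-k/2}$. Proposition 5.1 therefore gives

$$\mathsf P\big(G_i\cap(H_i\cup G_{i+1}^c)\big)\le CNL^{-k/4}\le CN^{-65},\tag{6.1}$$

where we used $k/4=66\gamma$ and $L^\gamma\ge N$.

Apply Proposition 5.2 at the first time a particle meets the signal during the sojourn. By stationarity,

$$cN^{-64}\,\mathsf P(G_i^c\cap H_i)\le\mathsf P(G_i^c\cap G_{i+1})=\mathsf P(G_i\cap G_{i+1}^c)\le CN^{-65}.$$

Together with (6.1), this gives $\mathsf P(H_i)\le C/N$.

After the first meeting, the remaining sojourn has mean at most $k/\varepsilon$. Hence the long-run proportion of times with $Z_n(X_n)\ge1$ is at most $\mathsf P(H_i)$. This proves the first claim, and Lemma 3.1 gives the second. □

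By Lemma 3.1, a bounded population fails as well. So in this model no choice of $N\le\varepsilon^{-\gamma}$ makes the error vanish as $\varepsilon\to0$. Taking $N=\lfloor\varepsilon^{-\gamma}\rfloor$ gives the following limit on time-uniform versions of the estimates of [6].

**Corollary 6.1.** *Let $a,b>0$. Suppose that every model (1.1) with at most $d$ states satisfies $\mathcal E(N,\varepsilon)\le C(M,h)\,\varepsilon^{-a}N^{-b}$ for all $N$ and $\varepsilon$. Then $a/b\ge\lfloor d/1056\rfloor$.*

For the second example the critical size can be found exactly.

**Theorem 6.3.** *Consider the three-state model of Example 4.1, with $\theta>0$.*

1. *Fix $a>0$. For all sufficiently large $N$ and all $\varepsilon$ with $N\varepsilon\log N\le a$,*

$$c\,r\le\mathcal E(N,\varepsilon)\le C\,r,\qquad r=\min\big\{1,\ N^{2\theta-1},\ N^{\theta-2}/\varepsilon\big\}.$$

2. *Let $\varepsilon\to0$ and $N=N(\varepsilon)$. Then $\mathcal E(N,\varepsilon)\to0$ if and only if $N/N^*(\varepsilon)\to\infty$, with $N^*$ given by (1.2).*

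*Proof.* By Theorem 6.1 and Lemma 3.1, we may assume that $N\le\varepsilon^{-2}$ and that $L$ is large. Thus $\log N\le2\log L$. Under $\mathsf P_s$, let $\sigma$ be the first time $Z(s)\ge1$. Successive trials give

$$\max_{Z_0}\mathsf E_s\tau\le C\big(\max_{Z_0}\mathsf E_s\sigma+\log L\big).\tag{6.2}$$

*Step 1: the states $1$ and $2$.* Each of them can be reached in one move from both other states. For these values of $s$ we have $\mathsf E_s\sigma\le C/(L\varepsilon)$, and so $\varepsilon\,\mathsf E_s\tau\le C(\log L)/L$.

The signal enters $0$ only from $1$. By (5.3), the entrance law given $s=0$ therefore satisfies

$$\mathsf E\big(1-\eta_0(1)\big)\le C\frac{\log L}L,\qquad \mathsf P\big(1-\eta_0(1)\le C\varepsilon\log L\big)\ge\frac13.\tag{6.3}$$

From now on we work under $\mathsf P_0$.

*Step 2: two ways out of state $2$.* Before $\sigma$, each step gives $Z(1)\ge cN/L$ with probability at least $cL\varepsilon$. Wait for this event, and then apply Lemma 5.3 with $(w,v)=(2,1)$.

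With $m=1$, either $\sigma$ occurs or state $1$ gains half the population, with probability at least $cL^{-\theta}$. In the latter case the next step puts a particle at $0$ with probability at least $cL\varepsilon$.

If $N\varepsilon\le b$, we may instead take $m=N$. Then either $\sigma$ occurs or state $1$ gains the whole population, with probability at least $cN^{-2\theta}$. In the latter case we wait for the next mark, which puts a particle at $0$ with probability at least $c$.

Either attempt has mean length at most $C(1/(L\varepsilon)+\log L)$. Repeat it until it succeeds, and use (5.4) and (6.2). This gives

$$e\le C\big(L^{\theta-2}/\varepsilon+L^{\theta-1}\log L\big),\tag{6.4}$$

$$e\le C\big(N^{2\theta-1}+\varepsilon N^{2\theta}\log N\big)\qquad\text{if }N\varepsilon\le b.\tag{6.5}$$

These inequalities imply $e\le Cr$ in part 1. They also prove sufficiency in part 2 for $\theta<1$. For $\theta<1/2$, use (6.5) when $N\varepsilon\le b$ and (6.4) otherwise. For $1/2\le\theta<1$, use (6.4).

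*Step 3: sufficiency for $\theta\ge1$.* Here $L\varepsilon\log L\to\infty$. We have $\mathsf E_0(1-\eta'(1))\le C(1-\eta(1))+\varepsilon$. By (6.3), there is $c_1>0$ such that, with probability tending to one, $\eta_n(1)\ge1/2$ for all $n\le c_1\log L$.

While $\eta(1)\ge1/2$, each step produces a particle at $0$ with probability at least $cL\varepsilon$. Start a trial whenever such a particle is present and no trial is running.

Fix an integer $j$. The first $j$ trials all fail with probability at most $(1-c)^j$. Add the lengths of those that fail to the waiting times preceding the $j$ trials, counting the latter only until $\eta(1)$ falls below $1/2$. By Lemma 5.1, this sum has mean at most $Cj/(L\varepsilon)=o(\log L)$.

Hence, with probability at least $1-(1-c)^j-o(1)$, one of these trials starts before time $c_1\log L$ and succeeds. Their total mean length is $O(j\log L)=o(1/\varepsilon)$. Since $j$ is arbitrary, $\mathsf P(\tau>\Gamma)\to0$. Then (5.4) gives $e\to0$.

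*Step 4: the lower bound.* Let $N\varepsilon\log N\le a$, so that $L=N$. By (6.3), with probability at least $1/3$ only boundedly many particles are outside state $1$ when the signal enters $0$. Each of the following events then has conditional probability at least $c$:

- after one step, all particles are at $1$;
- the next change occurs within $\lceil1/(N\varepsilon)\rceil$ steps and consists of one particle moving to $2$;
- no particle is marked during the following $C\log N$ steps;
- during those steps, state $2$ gains the whole population.

The last claim is Lemma 5.3 with $\varepsilon=0$, $(w,v)=(1,2)$ and $m=N$, since $\theta_0(1,2)=-\theta<0$. So with probability at least $c$, all particles are at $2$ at some time before $1/\varepsilon$.

Restart from that configuration. Apply Lemma 5.2 with $w=2$, $J=\{1\}$ and $t=\min(\theta,1)$. Before $\sigma$, a step creates a particle at $0$ with probability at most $CN\varepsilon\,\eta(1)$. Hence (5.1) gives

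$$\mathsf P_0(\sigma\le n)\le C\ell\,n\varepsilon N^{1-t}\big(N^{-t}+N\varepsilon\big)\le Cn\varepsilon/r.$$

For $t=1$, the last inequality uses $N\varepsilon\log N\le a$.

With probability at least $1/2$, state $0$ thus stays empty for $cr/\varepsilon$ further steps. By (3.1), $e\ge cr$. Since $\varepsilon\log(1/\varepsilon)\le(\log N)/N=o(r)$, Lemma 3.1 completes part 1.

Finally, suppose that $N/N^*$ is bounded along a subsequence on which $N\to\infty$. Then $\theta\ge1/2$, the quantity $N\varepsilon\log N$ is bounded, and $r\ge c$. Part 1 shows that $\mathcal E$ does not tend to zero. □

**Remark 6.1.** The critical exponent in (1.2) jumps from $0$ to $2/3$ at $\theta=1/2$. Below this value, the intermediate state takes over the whole population often enough to free it. From $1/2$ on, that route is too slow, and the population must be large enough for a second move to occur during a brief excursion.

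**Remark 6.2.** The constant $1056$ has not been optimised, and we do not determine the best ratio between the exponent and $d$. Our proof of Theorem 6.2 uses planar observations and large $\beta$. Theorems 6.1 and 6.3 hold at every noise level and include scalar observations.
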